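# A short convergence proof for the Kuno–Masaki algorithm in sum-of-ratios optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof that the branch-and-bound algorithm of Kuno and Masaki converges to global optimality. The algorithm minimizes a sum of $q$th powers of absolute values of linear ratios over a nonempty polytope on which the denominators are positive, where $q$ is a positive integer. The original proof studies limits of nested rectangles. We replace that analysis with one triangle inequality and one comparison of volumes. The same argument shows that, for a fixed instance with $n$ variables, a tolerance $\varepsilon>0$ is reached in $O(\varepsilon^{-n})$ iterations.

**Key words:** Global optimization, sum-of-ratios optimization, branch-and-bound, $\omega$-subdivision, iteration bound.

## 1 Introduction

Sums of fractional functions are hard to minimize in general [4], but the instances arising in multiple-view geometry [6] typically have few variables, however many ratios they contain. Kuno and Masaki [9] designed a rectangular branch-and-bound algorithm for such instances (see also [8]). It minimizes each term separately over a rectangle, and cuts the rectangle through the centroid of the minimizers. Their main result, Theorem 3.6 of [9], says that this procedure either stops at a globally optimal solution or generates a sequence all of whose accumulation points are globally optimal.

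As with other $\omega$-subdivision rules [3, 5], the difficulty is that nothing forces nested rectangles to shrink to a point. The proof in [9], the only one we know, therefore extracts an infinite nested sequence of rectangles and passes to a subsequence with a constant branching index. It shows that the centroids accumulate at corners of the limit rectangle and that the separate minimizers approach the same corners. Optimality is then obtained by contradiction. The purpose of this paper is to prove the same theorem, under the same assumptions, without any of these limit arguments. As long as the gap between the upper and lower bounds is large, each cut is far from both ends of the edge it divides. No piece is then thin, and the initial rectangle has room for only a bounded number of pieces.

The ingredients have precedents. Our Lemma 3.2 is a quantitative form of the averaging observation in Lemma 3.5 of [9]. Counting rectangles by size is classical for bisection in Lipschitz optimization, and, as we recall it, Udell and Boyd [10] use a count of this kind for a separable problem in which the cuts are not bisections. Separate minimization followed by branching near the average also occurs in the dual decomposition method of Carøe and Schultz [1], a variant of which is proved finite by Kim and Dandurand [7]. Our contribution is to make such a count work for the unmodified centroid rule. The proof below does not rely on any result of these papers.

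In the next section, we state the problem and its assumptions. Section 3 describes the bounding and branching operations, and then proves the convergence theorem together with an iteration bound. Section 4 closes the paper with two remarks on that bound.

## 2 Sum-of-ratios optimization problem

We consider the problem

$$
\left|\begin{array}{ll}
\text{minimize} & \displaystyle f(\mathbf x)=\sum_{i=1}^r f_i(\mathbf x),\qquad f_i(\mathbf x)=\left|\frac{\mathbf c_i^\top\mathbf x+\gamma_i}{\mathbf d_i^\top\mathbf x+\delta_i}\right|^q\\[2mm]
\text{subject to} & \mathbf x\in D=\{\mathbf x\in\mathbb R^n\mid \mathbf A\mathbf x\ge\mathbf b,\ \mathbf 0\le\mathbf x\le\mathbf v\},
\end{array}\right. \tag{1}
$$

where $q$ is a positive integer. As in [9], we assume that $D\neq\emptyset$ and

$$
\mathbf d_i^\top\mathbf x+\delta_i>0,\quad i=1,\dots,r,\quad\forall\mathbf x\in D. \tag{2}
$$

By (2), each ratio is continuously differentiable near the compact convex set $D$, and hence is bounded and Lipschitz on $D$. Since $t\mapsto|t|^q$ is Lipschitz on bounded intervals, there is a constant $L>0$ such that

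$$
|f_i(\mathbf x)-f_i(\mathbf x')|\le L\sum_{j=1}^n|x_j-x'_j|,\quad i=1,\dots,r,\quad\forall\mathbf x,\mathbf x'\in D. \tag{3}
$$

The algorithm does not need to know $L$. We denote the optimal value of (1) by $z^*$, and put

$$
K=2nrL,\qquad V=\max_j v_j .
$$

## 3 Convergence of the branch-and-bound algorithm

### 3.1 Linear programming relaxation

Let $R=[\mathbf l,\mathbf u]=\{\mathbf x\mid\mathbf l\le\mathbf x\le\mathbf u\}$ be a subrectangle of $[\mathbf 0,\mathbf v]$ that meets $D$. To bound $f$ on $D\cap R$, the algorithm solves the following linear program for $i=1,\dots,r$:

$$
\mathrm Q_i(R)\left|\begin{array}{ll}
\text{minimize} & \zeta\\
\text{subject to} & \mathbf A\mathbf y\ge\mathbf b\eta,\quad \mathbf l\eta\le\mathbf y\le\mathbf u\eta,\quad \eta\ge0\\
& \mathbf d_i^\top\mathbf y+\delta_i\eta=1\\
& -\zeta\le\mathbf c_i^\top\mathbf y+\gamma_i\eta\le\zeta .
\end{array}\right.
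$$

The further constraints $\mathbf y\ge\mathbf 0$ and $\zeta\ge0$ listed in [9] follow from these. This program is the Charnes–Cooper transformation [2] of the $i$th term, and we verify it for completeness.

**Proposition 3.1.** *Problem $\mathrm Q_i(R)$ has an optimal solution. For any optimal solution $(\widetilde{\mathbf y}_i,\widetilde\eta_i,\widetilde\zeta_i)$, we have $\widetilde\eta_i>0$, the point $\widetilde{\mathbf x}_i=\widetilde{\mathbf y}_i/\widetilde\eta_i$ minimizes $f_i$ on $D\cap R$, and $\widetilde\zeta_i^{\,q}=f_i(\widetilde{\mathbf x}_i)$.*

*Proof.* Every feasible solution has $\eta>0$, since $\eta=0$ forces $\mathbf y=\mathbf 0$ and violates the equality constraint. By (2), the pairs $(\mathbf y,\eta)$ satisfying the first two lines of constraints are thus exactly the pairs $(\mathbf x,1)/(\mathbf d_i^\top\mathbf x+\delta_i)$ with $\mathbf x\in D\cap R$. The last line then reads $\zeta\ge f_i(\mathbf x)^{1/q}$, and $f_i$ attains its minimum on the compact set $D\cap R$. □

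Fix any such solutions, and define the lower bound and the centroid of $R$ by

$$
\beta(R)=\sum_{i=1}^r f_i(\widetilde{\mathbf x}_i),\qquad
\boldsymbol\omega(R)=\frac1r\sum_{i=1}^r\widetilde{\mathbf x}_i .
$$

Then $\beta(R)\le f(\mathbf x)$ for all $\mathbf x\in D\cap R$, and $\boldsymbol\omega(R)\in D\cap R$ by convexity.

### 3.2 Subdivision rule

With $\boldsymbol\omega=\boldsymbol\omega(R)$, let

$$
\rho_j=\min\{u_j-\omega_j,\ \omega_j-l_j\},\qquad \rho(R)=\max_j\rho_j .
$$

The rule of [9] selects any $j$ with $\rho_j=\rho(R)$, and cuts $R$ into two closed rectangles along $x_j=\omega_j$. Both pieces contain $\boldsymbol\omega$, and so both meet $D$. The cut lies at distance at least $\rho(R)$ from either end of the $j$th edge. Our first lemma says that this distance is large whenever the bound is poor.

**Lemma 3.2.** $f(\boldsymbol\omega(R))-\beta(R)\le K\rho(R)$.

*Proof.* Fix $j$, and let $a\in\{l_j,u_j\}$ be an endpoint nearest to $\omega_j$. The numbers $\widetilde x_{1j},\dots,\widetilde x_{rj}$ lie on the same side of $a$ and have mean $\omega_j$, so $\sum_i|\widetilde x_{ij}-a|=r|\omega_j-a|=r\rho_j$. By the triangle inequality through $a$, we get $\sum_i|\widetilde x_{ij}-\omega_j|\le2r\rho_j$. Hence (3) gives

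$$
f(\boldsymbol\omega)-\beta(R)=\sum_{i=1}^r\bigl(f_i(\boldsymbol\omega)-f_i(\widetilde{\mathbf x}_i)\bigr)\le L\sum_{j=1}^n2r\rho_j\le K\rho(R).\qquad\square
$$

The second lemma says that there cannot be many cuts far from the ends.

**Lemma 3.3.** *Suppose $[\mathbf 0,\mathbf v]$ is divided into $k+1$ rectangles by $k\ge1$ successive cuts. Suppose each cut splits one current rectangle perpendicularly to an edge, at distance at least $\sigma>0$ from both ends of that edge. Then $\sigma\le V(k+1)^{-1/n}$.*

*Proof.* Let $\theta=\sigma/V\le1$. The $j$th edge of each piece is either uncut, with length $v_j$, or has length at least $\sigma$. In both cases its length is at least $\theta v_j$. Measuring volume in the coordinates with $v_j>0$, which are the only ones that can be cut, each piece occupies at least the fraction $\theta^n$ of $[\mathbf 0,\mathbf v]$. These fractions sum to one, so $(k+1)\theta^n\le1$. □

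### 3.3 Description of the algorithm

For a tolerance $\varepsilon\ge0$, the algorithm of [9] is as follows. All ties may be broken arbitrarily.

> **algorithm** sum_ratio
>
> 1. Set $\mathscr L:=\{[\mathbf 0,\mathbf v]\}$, $\mathbf x^1:=\boldsymbol\omega([\mathbf 0,\mathbf v])$ and $k:=1$.
> 2. Select $R^k\in\mathscr L$ with the least value of $\beta$. If $f(\mathbf x^k)-\beta(R^k)\le\varepsilon$, stop.
> 3. Cut $R^k$ into $R'$ and $R''$ by the rule of Section 3.2, and replace $R^k$ in $\mathscr L$ by these two rectangles.
> 4. Let $\mathbf x^{k+1}$ be a point with the least value of $f$ among $\mathbf x^k$, $\boldsymbol\omega(R')$ and $\boldsymbol\omega(R'')$. Set $k:=k+1$ and return to Step 2.

We have corrected evident misprints in the manuscript of [9], which has $q$ for $r$ in assumption (2) and in the centroid of its pseudocode, and $\mathbf u$ for $\mathbf v$ in the initialization. We have also avoided its use of one superscript for both rectangles and iterations. As in the text of [9], $\mathbf x^k$ is the best feasible solution found so far.

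**Theorem 3.4.** *Assume $D\ne\emptyset$ and (2), and let $\varepsilon=0$. If* sum_ratio *stops at iteration $k$, then $\mathbf x^k$ is an optimal solution of (1). If it does not stop, then*

$$
0\le f(\mathbf x^k)-z^*\le KV(k+1)^{-1/n},\quad k=1,2,\dots,
$$

*and every accumulation point of $\{\mathbf x^k\}$ is an optimal solution of (1).*

*Proof.* We first derive two inequalities valid for every $\varepsilon\ge0$. Let $g_k=f(\mathbf x^k)-\beta(R^k)$ be the gap tested in Step 2. The rectangles in $\mathscr L$ cover $D$, so the least of their bounds satisfies $\beta(R^k)\le z^*$. The incumbent $\mathbf x^k$ is feasible, and $f(\mathbf x^k)\le f(\boldsymbol\omega(R^k))$ by Steps 1 and 4. Lemma 3.2 therefore yields

$$
0\le f(\mathbf x^k)-z^*\le g_k\le K\rho(R^k). \tag{4}
$$

Suppose the algorithm does not stop in iterations $1,\dots,k$, so that $g=\min\{g_1,\dots,g_k\}>\varepsilon\ge 0$. By (4), all $k$ cuts satisfy the hypothesis of Lemma 3.3 with $\sigma=g/K$. Hence

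$$
\varepsilon<g\le KV(k+1)^{-1/n}. \tag{5}
$$

Now let $\varepsilon=0$. If the algorithm stops at iteration $k$, then $g_k\le0$, and $\mathbf x^k$ is optimal by (4). Otherwise (5) holds for every $k$. Since the incumbent value never increases, (4) gives $f(\mathbf x^k)-z^*\le g$, which proves the stated estimate. Thus $f(\mathbf x^k)\to z^*$. As $D$ is closed and $f$ is continuous on $D$, every accumulation point is optimal. □

This proves Theorem 3.6 of [9]. Corollary 3.7 of [9] follows as well, with an explicit count.

**Corollary 3.5.** *Assume $D\ne\emptyset$ and (2), and let $\varepsilon>0$. Then* sum_ratio *stops at some iteration $k\le\max\{1,(KV/\varepsilon)^n\}$, with $\mathbf x^k\in D$ and $f(\mathbf x^k)\le f(\mathbf x)+\varepsilon$ for all $\mathbf x\in D$.*

*Proof.* By (5), an iteration $k+1\ge2$ can be reached only if $k+1<(KV/\varepsilon)^n$. When the algorithm stops, the gap is at most $\varepsilon$, and (4) applies. □

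## 4 Concluding remarks

The exponent $n$ in Corollary 3.5 cannot be lowered in general. To see this, take $D=[0,1]^n$, $q=1$ and $r=2n$, with $f_{2j-1}(\mathbf x)=x_j$ and $f_{2j}(\mathbf x)=1-x_j$. Then $f\equiv n$ and

$$
\beta([\mathbf l,\mathbf u])=n-\sum_{j=1}^n(u_j-l_j).
$$

If the algorithm stops at iteration $k$, each of the $k$ rectangles in $\mathscr L$ has $\sum_j(u_j-l_j)\le\varepsilon$. Its volume is then at most $(\varepsilon/n)^n$, by the inequality of arithmetic and geometric means. Since these rectangles cover the unit cube, $k\ge(n/\varepsilon)^n$.

The experiments in [9] use the relative stopping test $g_k\le\varepsilon f(\mathbf x^k)$ with $\varepsilon>0$. If $z^*\ge\mu r$ for some $\mu>0$, this test is met no later than the absolute test with tolerance $\varepsilon\mu r$. Corollary 3.5 then bounds the number of iterations by

$$
\max\left\{1,\left(\frac{2nLV}{\varepsilon\mu}\right)^n\right\}.
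$$

For any family of instances with common $n$, $L$, $V$ and $\mu$, this bound does not depend on the number of ratios. That is consistent with the branching counts reported in [9], which do not grow with $r$, although we do not claim that the random instances used there have such common constants.
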